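\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gtop}{g_{\mathrm{top}}}

\begin{document}
\title{Sharp dimension bounds for linear models of limit cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large a linear system must be to reproduce, with error $\eps$ and for all $t\ge0$, a polynomial observable of a polynomial differential equation in $\R^n$. The initial states range over a compact subset of the basin of a hyperbolic stable limit cycle. The lifting is arbitrary and the read-out is linear. We prove that dimension $(\kappa+o(1))\log^{2-1/n}(1/\eps)$ always suffices, with an explicit $\kappa$, whereas truncating the Koopman mode expansion gives $O(\log^n(1/\eps))$. For initial sets with nonempty interior we prove lower bounds of the same order. They hold for the first coordinate of the Van der Pol oscillator. They also hold for each nonconstant observable and almost every vector field of a given projective degree $p\ge2$, under a Diophantine condition on the Floquet multipliers that is automatic in the plane. Explicit cubic systems attain the constant $\kappa$ in every dimension $n\ge 2$.
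\end{abstract}

\section{Introduction}\label{sec:intro}

One way to verify a nonlinear system is to replace it by a linear one, bound the error, and apply linear reachability methods. The cost then depends on the dimension of the linear system. Carleman linearization produces such a system from the monomials up to a given degree, and Carleman--Krylov reachability \cite{BC22} makes it smaller by projection. In both cases one matrix serves all initial states.

Boreale and Collodi \cite{BC26} recently sharpened the error bounds for Carleman truncations and a prescribed observable. They compare bounds at a fixed \emph{budget} $M$ of lifted variables. Their estimates reach the infinite time horizon only when the linear part is contractive. For their example with a limit cycle, the Van der Pol oscillator, the certified horizon is about $0.56$, less than a tenth of a period. This leads to a question about all linearization schemes at once. What budget is necessary, and what budget is sufficient, to follow a self-sustained oscillator for all time, transients included?

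Let $\eps$ be the tolerated error and $L=\log(1/\eps)$. We show that, on compact subsets of the basin of any hyperbolic stable limit cycle of a polynomial system in $\R^n$, a budget of
\[
  (\kappa+o(1))\,L^{2-1/n}
\]
suffices for any polynomial observable. The exponent is less than $2$ in every dimension. The constant $\kappa$ depends only on $n$, the period, the Floquet exponents, and the width of the complex strip in which the periodic solution is holomorphic.

Conversely, suppose that the initial set has nonempty interior and that the Floquet exponents are Diophantine, as they always are in the plane. We prove that every linear model needs dimension of order $L^{2-1/n}$ as soon as the observed cycle has one algebraic blow-up, in complex time, whose position moves in response to each Floquet mode. We verify this condition for Van der Pol. We also verify it, for any fixed nonconstant observable, for almost every vector field of a given projective degree $p\ge2$. If the blow-up is the unique singularity nearest to the real axis, up to periods and conjugation, then the constant $\kappa$ is optimal too.

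The exponent has a simple origin. Near a cycle, an observable is a sum of exponentials, and about $L^n$ of them may exceed $\eps$. Their exponents form vertical arithmetic progressions. Keeping a progression with real part $\sigma$ reduces, by a factor $e^{-P\sigma}$, the distance from each faster exponential to the span of those kept; here $P$ is the period. The progressions with $\sigma$ up to about $L^{1/n}$ therefore reproduce all the others.

\paragraph*{Related Work.}
Explicit truncation bounds for Carleman linearization are due to Forets and Pouly \cite{FP}, Amini et al.\ \cite{AZSM}, Jennings et al.\ \cite{Jennings} and Boreale and Collodi \cite{BC26}. They require a short horizon or a smallness condition. Das et al.\ \cite{Das} relate this limitation to complex singularities, and Zhu et al.\ \cite{Zhu} address it by analytic continuation. Novikau and Joseph \cite{NJ} follow limit cycles by switching charts and lifting again, so their model is no longer a single linear system. Jungers and Tabuada \cite{JT} approximate periodic behaviour numerically by one linear system and leave its analysis open.

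Closest to our upper bound is the Koopman mode expansion in the basin of a cycle; see Mezi\'c \cite{Mezic}, and Kvalheim and Revzen \cite{KR} for the eigenfunctions. Near a nonresonant analytic cycle, truncating it gives a model of dimension $O(L^n)$. We know of no better bound in this setting, and of no matching lower bound. Korda and Mezi\'c \cite{KM} construct linear predictors and prove a density theorem on finite horizons. The existence of exact linear embeddings is studied in \cite{KA,LOS}.

Our tools have classical sources. The distance estimates for exponentials come from the theory of M\"untz polynomials \cite[Ch.~4]{BE}. That an optimal rational function places a zero at each point of part of a discrete set is familiar from constrained potential theory \cite{Rakh,BG}. Lemma~\ref{lem:gap} is a finite version of the annihilation argument behind Fabry's gap theorem. The projective class of vector fields is standard in the theory of holomorphic foliations \cite[\S25]{IY}. The square-root singularities of the Van der Pol equation were described by Smith \cite{Smith}.

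\paragraph*{Structure of the paper}
Section~\ref{sec:models} defines linear models. Section~\ref{sec:main} states the general theorems and outlines their proofs. Section~\ref{sec:ex} treats the Van der Pol and Stuart--Landau oscillators. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists open questions.

\section{Linear Models}\label{sec:models}

Consider $\dot x=f(x)$, where $f:\R^n\to\R^n$ is polynomial, and write $x(t;x_0)=\phi_t(x_0)$ for the solution starting at $x_0$. Fix a real polynomial $g$, the \emph{observable}, and a set $X_0$ of initial states with bounded forward trajectories. Put
\[
  u_{x_0}(t):=g(x(t;x_0)).
\]
A \emph{linear model of dimension $M$} consists of a matrix $A\in\R^{M\times M}$, a vector $v\in\R^M$ and an arbitrary map $\alpha:X_0\to\R^M$, the \emph{lifting}. Its \emph{error} is
\[
  \sup_{x_0\in X_0}\ \sup_{t\ge0}\ \bigl|u_{x_0}(t)-v^Te^{At}\alpha(x_0)\bigr| .
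\]
We let $M(\eps)$ be the least dimension of a model with error at most $\eps$.

A Carleman truncation is a linear model whose lifting consists of monomials. Its Krylov projections, polyflow approximations and Koopman predictors with linear read-out are linear models as well. Our lower bounds apply to all of them.

\section{Statement and Overview of the Main Results}\label{sec:main}

\subsection{Notation and set up}\label{sub:setup}

Throughout, $n\ge2$ and $\gamma$ is a \emph{stable cycle}. By this we mean a nonconstant periodic solution, of least period $P$, whose $n-1$ nontrivial Floquet multipliers are
\[
  e^{-P\nu_1},\dots,e^{-P\nu_{n-1}},\qquad \re\nu_j>0 .
\]
The set $X_0$ is a compact subset of its basin of attraction. We write $e^{t\nu}$ for the diagonal matrix with entries $e^{t\nu_j}$. With $\omega:=2\pi/P$, the \emph{exponents} of the cycle are
\[
  s_{k,m}:=m\cdot\nu-ik\omega,\qquad k\in\Z,\quad m\in\N^{n-1}.
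\]
The \emph{multiplicity} of an exponent is the number of pairs $(k,m)$ that produce it. The resulting multiset does not depend on the choice of the logarithms $\nu_j$, and is invariant under conjugation. We write $|m|=\sum_j|m_j|$.

Let $\delta\in(0,\infty]$ be the largest number such that $\gamma$ is holomorphic for $|\im t|<\delta$. Define
\begin{equation}\label{eq:kappa}
  b:=\frac{(n-1)\,P}{n!\,\prod_j\re\nu_j},\qquad
  \kappa:=\frac{n^2}{(n-1)(2n-1)}\,\frac{b^{1/n}}{\pi\delta}.
\end{equation}
In the plane, $\kappa=4/(3\delta\sqrt{\pi\omega\re\nu_1})$.

The remaining definitions are needed only for the lower bounds. The cycle is \emph{Diophantine} if, for some $c,C>0$,
\begin{equation}\label{eq:dioph}
  |m\cdot\nu-ik\omega|\ge c\,|m|^{-C}\qquad(k\in\Z,\ m\in\Z^{n-1}\setminus\{0\}).
\end{equation}
This always holds for $n=2$. For $n\ge3$ it holds for almost every conjugation-invariant tuple of multipliers. It implies that the cycle is \emph{nonresonant}, meaning that each $\nu_j$ has multiplicity one as an exponent. Nonresonance is an open condition.

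A nonresonant cycle lies in a holomorphic family of solutions $\chi(t,y)$, with $y\in\CC^{n-1}$ small, such that
\begin{equation}\label{eq:chi}
  \chi(t,0)=\gamma(t),\qquad \chi(t+P,y)=\chi(t,e^{-P\nu}y),\qquad \det D\chi(0,0)\ne0 .
\end{equation}
The family is unique up to rescaling the $y_j$; see Section~\ref{sub:expansion}. Suppose that $\gamma$ continues analytically along a path in complex time, from $0$ up to an endpoint $t_*$. We call this endpoint a \emph{moving singularity} if near it the continuation satisfies
\begin{equation}\label{eq:moving}
  g(\chi(t,y))=w^{-l}\,\Psi(w,y),\qquad w^q=t-T(y).
\end{equation}
Here $l,q\ge1$ are integers, $\Psi$ and $T$ are holomorphic near the origin, and
\[
  \Psi(0,0)\ne0,\qquad T(0)=t_*,\qquad \partial_jT(0)\ne0\quad(1\le j\le n-1).
\]

Finally, the real vector fields of \emph{projective degree} at most $p$ form the vector space
\[
  \V_p:=\{\,f_0(x)+r(x)\,x:\ \deg f_0\le p,\ r\text{ a scalar homogeneous polynomial of degree }p\,\},
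\]
where $r=0$ is allowed. It contains all fields of degree at most $p$, and its members have degree at most $p+1$.

\subsection{Statement of the results}

Recall that $L=\log(1/\eps)$. The first theorem needs no assumption on resonances.

\begin{theorem}[General upper bound]\label{thm:upper}
Let $\gamma$ be a stable cycle, $X_0$ a compact subset of its basin, and $g$ a polynomial. Then
\[
  M(\eps)\le(\kappa+o(1))\,L^{2-1/n}\qquad(\eps\to0).
\]
More precisely, fix $\kappa_1>\kappa$. For all small $\eps$ there is a model with error at most $\eps$ and dimension at most $\kappa_1L^{2-1/n}$, whose lifting is polynomial of degree $O(L)$, and for which all entries of $e^{At}$, $t\ge0$, are bounded by $2$ in modulus.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Assume in addition that $\gamma$ is Diophantine and that $X_0$ has nonempty interior.
\begin{enumerate}[label=\textup{(\roman*)}]
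\item If there is a moving singularity, then $M(\eps)=\Theta(L^{2-1/n})$.
\item Suppose that $\delta<\infty$, that $\gamma$ has exactly one singular point modulo $P$ on the line $\im t=-\delta$, and that this point, reached from within the strip, is a moving singularity. Then
\[
  M(\eps)=(\kappa+o(1))\,L^{2-1/n}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Generic systems]\label{thm:generic}
Let $n,p\ge2$ and let $g$ be a nonconstant polynomial. For Lebesgue almost every $f\in\V_p$, every nonresonant stable cycle of $f$ has a moving singularity. Consequently, for such $f$,
\[
  M(\eps)=\Theta(L^{2-1/n})
\]
for every Diophantine stable cycle and every compact $X_0$ with nonempty interior in its basin. For $n=2$ this gives $\Theta(L^{3/2})$ for every stable cycle of $f$.
\end{theorem}

\begin{remark}[On the scope of the results]\label{rem:scope}\leavevmode
\begin{enumerate}
\item \emph{What is counted.} The theorems count the dimension of the linear dynamics. The lifting in Theorem~\ref{thm:upper} consists of linear combinations of the monomials of degree $O(L)$, of which there are $O(L^n)$. To output the whole state, one can use a model for each coordinate.
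\item \emph{The read-out.} Its linearity is essential. With a nonlinear read-out, the basin of a nonresonant cycle has an exact linear model of fixed dimension \cite{KR,KA}.
\item \emph{Genericity.} The measure in Theorem~\ref{thm:generic} is that of $\V_p$. Every field of degree at most $p$ is a limit of fields covered by the theorem, but the fields of degree at most $p$ themselves form a null set in $\V_p$. For $n\ge3$, condition \eqref{eq:dioph} is a hypothesis on the cycle; we do not claim that it holds for almost every $f$.
\end{enumerate}
\end{remark}

\subsection{Proof overview}

\begin{enumerate}
\item \textbf{Selection of modes.} After a fixed time $T_0$, each output is a series of exponentials $e^{-s_{k,m}t}$, with polynomial factors in the resonant case. We keep, essentially, the exponents in the region
\[
  b\,(\re s)^n+\delta\,|\im s|\le L .
\]
There are about $\kappa L^{2-1/n}$ of them. M\"untz's distance formula shows that every other term of the series is within about $e^{-L}$ of their span. The interval $[0,T_0]$ costs $O(L)$ further dimensions.

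\item \textbf{Extraction of modes.} A model that is accurate on an open set of initial states must approximate each term of the series separately. The terms inside the region are far enough from linear dependence that each needs its own dimension, provided that their coefficients are not too small.

\item \textbf{From singularities to coefficients.} If a progression had few significant coefficients, a differential operator of low order would nearly annihilate its sum. At a moving singularity this operator instead creates a pole with a factorially large coefficient. The two estimates are incompatible.

\item \textbf{Existence of moving singularities.} For a generic field in $\V_p$, the complexified cycle crosses the hyperplane at infinity. Tilting that hyperplane preserves $\V_p$ and changes the time along the orbits by an explicit integral. For almost every small tilt, the crossing is a moving singularity.
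\end{enumerate}

\section{Examples and comparison}\label{sec:ex}

We take the two oscillators used in \cite{BC26}, the second one in its self-sustained regime. In both, $g(x)=x_1$.

\subsection{Example 1: Van der Pol system}

The system
\begin{equation}\label{eq:vdp}
  \dot x_1=x_1-\tfrac13x_1^3-x_2,\qquad \dot x_2=x_1
\end{equation}
is classically known to have one limit cycle, which is hyperbolic and attracts $\R^2\setminus\{0\}$. Theorem~\ref{thm:generic} says nothing about an individual system, so a separate argument is needed.

\begin{theorem}[Van der Pol]\label{thm:vdp}
For \eqref{eq:vdp}, $g=x_1$, and every compact $X_0\subset\R^2\setminus\{0\}$ with nonempty interior, $M(\eps)=\Theta(L^{3/2})$.
\end{theorem}

Equivalently, the best error that a budget $M$ can achieve on $[0,\infty)$ is $\exp(-\Theta(M^{2/3}))$.

\subsection{Example 2: Stuart--Landau system}

For $f\in\V_p$ and $a\in\R^n$, let $f^a$ be the vector field obtained by the change of state and time
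\begin{equation}\label{eq:tilt}
  \tilde x=\frac{x}{1-a\cdot x},\qquad d\tilde t=(1-a\cdot x)^{p-1}dt .
\end{equation}
It lies again in $\V_p$; see Section~\ref{sub:generic}. We apply this, with $p=2$, to a Stuart--Landau oscillator with $n-2$ further damped variables:
\begin{equation}\label{eq:sl}
  f(x)=(-x_2,\ x_1,\ -\nu_2x_3,\ \dots,\ -\nu_{n-1}x_n)^T+\tfrac{\nu_1}2\,(1-x_1^2-x_2^2)\,x .
\end{equation}

\begin{theorem}[The constant is attained]\label{thm:sl}
Let $\nu_1,\dots,\nu_{n-1}>0$ satisfy \eqref{eq:dioph} with $\omega=1$. Let $a=(a_1,0,a_3,\dots,a_n)$, with $0<a_1<1$ and $a_j\ne0$ for $j\ge3$. The cubic field $f^a$ has a stable cycle with period $2\pi$, multipliers $e^{-2\pi\nu_j}$, and
\[
  \delta=\operatorname{arcosh}(1/a_1)-\sqrt{1-a_1^2}.
\]
For $g=x_1$ and every compact $X_0$ with nonempty interior in its basin, $M(\eps)=(\kappa+o(1))L^{2-1/n}$.
\end{theorem}

For $n=2$ and $\nu_1=2$ the system is
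\begin{align*}
  \dot x_1&=(1+a_1x_1)^2(x_1-x_2)-x_1(x_1^2+x_2^2),\\
  \dot x_2&=(1+a_1x_1)\bigl(x_1+x_2+a_1x_2(x_1-x_2)\bigr)-x_2(x_1^2+x_2^2).
\end{align*}
At $a_1=1/2$ we have $\delta\approx0.451$ and $\kappa\approx1.18$. At $a_1=0$ the outputs are $\cos(t+\theta)(1+ye^{-2t})^{-1/2}$, with $y$ in a compact subset of $(-1,\infty)$. Polynomial approximation in $e^{-2t}$ then gives $M(\eps)=O(L)$. So the lower bound does fail for some symmetric systems, and arbitrarily small perturbations restore it.

\subsection{Discussion}

The table compares the available guarantees for \eqref{eq:vdp}.
\begin{center}
\begin{tabular}{llll}
\hline
Model & Initial states & Horizon & Dimension\\
\hline
Carleman truncation \cite{BC26} & $x_0=(0.5,0)$ & about $0.56$ & $O(L^2)$\\
Carleman truncation \cite[Th.~4.3]{FP} & $x_0=(0.5,0)$ & about $0.64$ & $L^{O(1)}$\\
Truncated mode expansion \cite{Mezic} & near the cycle & infinite & $O(L^2)$\\
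Best model (Theorem~\ref{thm:vdp}) & any box avoiding $0$ & infinite & $\Theta(L^{3/2})$\\
\hline
\end{tabular}
\end{center}
The two finite horizons are those reported in \cite{BC26}. No sharper analysis can make the Carleman truncations of \eqref{eq:vdp} uniformly accurate on $[0,\infty)$. All their eigenvalues have positive real part, so each of their outputs is either zero or unbounded.

\section{Proofs}\label{sec:proofs}

The letters $C,c$ denote positive constants. They may depend on $f,\gamma,g,X_0$ and on fixed auxiliary parameters, but not on $L,k,m,x_0$. The number $L$ is always large. Norms and distances without a subscript refer to the space $C_b$ of bounded continuous complex functions on $[0,\infty)$. We write $e_s(t)=e^{-st}$ and $\sigma_m=m\cdot\re\nu$.

\subsection{Expansion near the cycle}\label{sub:expansion}

We use the holomorphic stable manifold theorem for $\phi_P$ at $\gamma(0)$, and the Poincar\'e--Dulac theorem for contractions \cite{CFL,Arnold}. They give a holomorphic embedding $h:(\CC^{n-1},0)\to(\CC^n,\gamma(0))$ onto the local stable manifold, which is transverse to $\gamma$, such that
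\[
  \phi_P\circ h=h\circ\Lambda N,\qquad \Lambda=e^{-P\nu}.
\]
Here $N$ is a polynomial map that fixes $0$, has unipotent linear part, and commutes with $\Lambda$.

In the nonresonant case every germ that commutes with $\Lambda$ is linear and diagonal. Hence $N$ is the identity, and $\chi(t,y)=\phi_t(h(y))$ is the family \eqref{eq:chi}, unique up to rescaling. For the same reason, complex conjugation acts on $y$ by an antilinear involution that permutes the coordinate axes. Its fixed space $E\cong\R^{n-1}$ parametrizes the real solutions in the family.

\begin{lemma}[Mode expansion]\label{lem:exp}
Fix $0<\delta'<\delta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $d\ge1$ such that for every $K>0$ there are $T_0,C>0$ with the following property. For all $x_0\in X_0$ and $t\ge0$,
\[
  u_{x_0}(T_0+t)=\sum_{k,m}q_{k,m}(t)\,e^{-s_{k,m}t}.
\]
The polynomial $q_{k,m}$ has degree at most $d\sigma_m$ and less than the multiplicity of $s_{k,m}$. The sum of the moduli of its coefficients is at most $C\exp(-K\sigma_m-\delta'|\im s_{k,m}|)$.
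\item The functions $x_0\mapsto u_{x_0}(t)$, $t\ge0$, are holomorphic and uniformly bounded on a fixed complex neighbourhood of $X_0$.
\item If $\gamma$ is nonresonant, then
\[
  g(\chi(t,y))=\sum_{k,m}c_{k,m}\,y^m e^{-s_{k,m}t},\qquad |c_{k,m}|\le C^{|m|+1}e^{-\delta'\omega|k|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The monomials $y^{m'}$ with $e^{-Pm'\cdot\nu}=e^{-Pm\cdot\nu}$ span a space whose dimension is the multiplicity of $s_{k,m}$. Composition with $N$ acts on this space unipotently. Hence $(N^j(y))^m$ is a polynomial in $j$ of degree less than that multiplicity. In particular there is a map $N_t(y)$, polynomial in $(t,y)$, with $N_{jP}=N^j$. The identities $N_t\circ N_{t'}=N_{t+t'}$, $N_t\Lambda=\Lambda N_t$ and $N_t(0)=0$ follow by interpolation.

The map $H(\theta,y):=\phi_\theta\bigl(h(N_{-\theta}(e^{\theta\nu}y))\bigr)$ is therefore $P$-periodic in $\theta$, and $H(\theta,0)=\gamma(\theta)$. By holomorphic dependence on initial conditions, it is holomorphic and bounded for $|\im\theta|\le\delta'$ and small $y$. So
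\[
  g(H(\theta,y))=\sum_{k,m} c_{k,m}e^{ik\omega\theta}y^m,
\]
with coefficients bounded as in (iii). For small $y$ and all $t\ge0$,
\begin{equation}\label{eq:flow}
  \phi_t(h(y))=H\bigl(t,e^{-t\nu}N_t(y)\bigr).
\end{equation}
This proves (iii).

The cycle attracts $X_0$ uniformly. Thus, given $\rho>0$, there is $T_0$ such that each $x(T_0;x_0)$ equals $\phi_\theta(h(y))$ for some $\theta\in[0,P]$ and $|y|\le\rho$. By \eqref{eq:flow}, the expansion in (i) holds with
\[
  q_{k,m}(t)=c_{k,m}e^{-s_{k,m}\theta}\,N_{\theta+t}(y)^m .
\]
The degree bounds follow. The coefficient sum is at most $C(C\rho)^{|m|}e^{-\delta'\omega|k|}$. Since $\sigma_m\le C|m|$ and $|\im s_{k,m}|\le\omega|k|+C|m|$, a small $\rho$ gives (i).

Finally, $(\theta,y)\mapsto\phi_\theta(h(y))$ is locally biholomorphic. Complex $x_0$ near $X_0$ thus have the same representation with small $|\im\theta|$, and \eqref{eq:flow} gives (ii).
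\end{proof}

\subsection{Elementary estimates for exponentials}

For a finite multiset $Z\subset\CC$, let $V_Z$ be the span of the functions $t^je_z(t)$, where $z\in Z$ and $j$ is less than the multiplicity of $z$ in $Z$. This space is invariant under translation and differentiation. For $\re s,\re z>0$, put
\[
  G(s,z):=\log\left|\frac{s+\bar z}{s-z}\right|
  =\frac12\log\Bigl(1+\frac{4\re s\,\re z}{|s-z|^2}\Bigr)\ge0,
  \qquad G_Z(s):=\sum_{z\in Z,\ \re z>0}G(s,z).
\]
If $s$ and $Z$ lie in the open right half-plane, M\"untz's distance formula \cite{BE} reads
\begin{equation}\label{eq:muntz}
  \dist_{L^2(0,\infty)}(e_s,V_Z)=e^{-G_Z(s)}/\sqrt{2\re s}.
\end{equation}
Repeated points are covered by a passage to the limit.

\begin{lemma}[Uniform distances]\label{lem:dist}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $0<\rho<\re s$, then $\dist(t^je_s,V_Z)\le j!\,\rho^{-j}\max_{|\zeta-s|=\rho}e^{-G_Z(\zeta)}$.
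\item Let $W$ be a finite set in $\{\re s\ge0\}$, and put $U(w)=\sum_{w'\in W\setminus\{w\}}G(1+w,1+w')$. If a finite-dimensional space $V\subset C_b$ satisfies
\[
  \sum_{w\in W}\sqrt{1+\re w}\;e^{U(w)}\dist(e_w,V)<1,
\]
then $\dim V\ge|W|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Discard the points of $Z$ outside the open right half-plane. The operator
\[
  u\mapsto 2\re\zeta\int_0^\infty e^{-\bar\zeta t'}u(\cdot+t')\,dt'
\]
fixes $e_\zeta$, preserves $V_Z$, and has norm at most $\sqrt{2\re\zeta}$ from $L^2$ to $C_b$. By \eqref{eq:muntz}, $\dist(e_\zeta,V_Z)\le e^{-G_Z(\zeta)}$. Now apply Cauchy's formula to $\zeta\mapsto e_\zeta$.

(ii) We have $\|u\|\ge\sqrt2\,\|e_1u\|_{L^2}$. So \eqref{eq:muntz} shows that every $u=\sum_w\lambda_we_w$ satisfies
$|\lambda_w|\le\sqrt{1+\re w}\,e^{U(w)}\|u\|$.
Let $v_w\in V$ be nearest to $e_w$. If $\dim V<|W|$, choose $\lambda\ne0$ with $\sum\lambda_wv_w=0$. Then $\|u\|\le\sum|\lambda_w|\,\|e_w-v_w\|<\|u\|$, a contradiction.
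\end{proof}

We call the progression $\{s_{k,m}:k\in\Z\}$, or any translate of it, a \emph{column}.

\begin{lemma}[Contribution of a column]\label{lem:col}
Let $\re s=\sigma$, and let $z$ range over a column of real part $\sigma'$, with $0<\sigma,\sigma'\le L$. Write $\tau_z=|\im(z-s)|$. For $Y\ge\omega$,
\begin{gather}
  \sum_{\tau_z\le Y}G(s,z)\ge P\min(\sigma,\sigma')-\frac{4\sigma\sigma'}{\omega Y}-C\log L,\label{eq:collow}\\
  \sum_{\tau_z\ge\omega}G(s,z)\le P\sigma',\qquad
  \sum_{\tau_z\ge Y}G(s,z)\le\frac{C\sigma\sigma'}Y.\label{eq:colup}
\end{gather}
\end{lemma}

\begin{proof}
We have $G(s,z)=\psi(\tau_z)$, where
\[
  \psi(\tau)=\frac12\log\frac{(\sigma+\sigma')^2+\tau^2}{(\sigma-\sigma')^2+\tau^2}
  \le\frac12\log\Bigl(1+\frac{4\sigma\sigma'}{\tau^2}\Bigr)\le\frac{2\sigma\sigma'}{\tau^2}.
\]
The function $\psi$ is decreasing, $\int_0^\infty\psi=\pi\min(\sigma,\sigma')$, and $\int_0^\omega\psi\le C\log L$. The first sum is at least $\frac2\omega\int_\omega^Y\psi$. The second is at most $\frac2\omega\int_0^\infty\psi$. The third is bounded termwise.
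\end{proof}

We also need two counts. The number of $m$ with $\sigma_m\le\xi$ is
$\frac{nb}{(n-1)P}\,\xi^{n-1}+O(1+\xi^{n-2})$, by comparison with the volume of a simplex. Partial summation gives
\begin{equation}\label{eq:sum}
  P\sum_{\sigma_m\le\xi}\sigma_m=b\,\xi^n+O(1+\xi^{n-1}).
\end{equation}
Let $\kappa'$ be given by \eqref{eq:kappa} with $\delta'$ in place of $\delta$. In the same way, as $R\to\infty$,
\begin{equation}\label{eq:count}
\begin{split}
  \#\{(k,m):b\sigma_m^n+\delta'|\im s_{k,m}|\le R\}
  &=\sum_{b\sigma_m^n\le R}\Bigl(\frac{2(R-b\sigma_m^n)}{\omega\delta'}+O(1)\Bigr)\\
  &=(\kappa'+o(1))R^{2-1/n}.
\end{split}
\end{equation}

\subsection{General upper bound}

\begin{lemma}[Initial transient]\label{lem:trans}
Fix $T_0>0$. Let $Z\subset\{\re z\ge0\}$ satisfy $\max|z|=O(L)$ and $\sum_{z\in Z}(1+\re z)=O(L^2)$. Suppose that $\dist(u_{x_0}(T_0+\cdot),V_Z)\le\eps_1\le1$ for all $x_0\in X_0$. Then there is $J=O(L)$ such that, for all $x_0\in X_0$,
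\[
  \dist\bigl(u_{x_0},\,V_Z+V_{\{0,1,\dots,J\}}\bigr)\le\eps_1+2e^{-L}.
\]
\end{lemma}

\begin{proof}
Let $\tilde u\in V_Z$ be the approximant, so that $\|\tilde u\|\le C$. We first bound it at complex times. Let $F$ be the Laplace transform of $e_1\tilde u$. It is rational, vanishes at infinity, and is bounded by $C$ on $\re s\ge0$. The function
\[
  F(-s)\prod_{z\in Z+1}\frac{s-z}{s+\bar z}
\]
has no pole in $\re s\ge0$. By the maximum principle, $|F(-s)|\le Ce^{G_{Z+1}(s)}$ for $\re s>0$. On the circle $|s|=L+2\max_{z\in Z+1}|z|$ we have $G(s,z)\le8\re z/|s|$, hence $|F|\le e^{CL}$. Laplace inversion along this circle gives $|\tilde u|\le e^{CL}$ on any fixed bounded subset of $\CC$.

Regard $D:=u_{x_0}(t)-\tilde u(t-T_0)$ as a function of $\xi=e^{-t}$, and put $\xi_0=e^{-T_0}$. Then $|D|\le\eps_1$ on $(0,\xi_0]$. Also, $D$ is holomorphic and bounded by $e^{CL}$ on a fixed neighbourhood of $[\xi_0/3,1]$. Bernstein's approximation theorem gives a polynomial $p_1$ of degree $O(L)$ with $|D-p_1|\le e^{-L}$ on that interval. By Chebyshev's growth inequality, $|p_1|\le e^{C_1L}$ on $[0,1]$.

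Let $p_2(\xi)$ be the probability that a binomial variable with parameters $(j,\xi)$ is at least $j\xi_0/2$. This is a polynomial of degree at most $j$, with values in $[0,1]$. By Hoeffding's inequality, for some $j=O(L)$ it is within $e^{-(C_1+1)L}$ of $0$ on $[0,\xi_0/3]$, and of $1$ on $[\xi_0,1]$. On each of the three intervals, $|D-p_1p_2|\le\eps_1+2e^{-L}$. The required approximant is $\tilde u(t-T_0)+(p_1p_2)(e^{-t})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\delta'<\delta$ and $0<\eta\le1/10$. Put $R=(1+(\delta'+8)\eta)L$. Let $Z$ be the multiset of exponents $s$ with $b(\re s)^n+\delta'|\im s|\le R$. Apply Lemma~\ref{lem:exp}(i) with $K=\eta^{-2}+d\log(d/\eta)$.

\emph{Approximation after time $T_0$.} Consider a term $q\,e_s$ of the expansion, with $s=\sigma+i\tau$. If $s\in Z$, the term lies in $V_Z$. For $\sigma>0$ and $j\le d\sigma$ we have $\|t^je_s\|\le j!(\eta\sigma)^{-j}\le(d/\eta)^{d\sigma}$, and for $\sigma=0$ the polynomial $q$ is constant. Hence
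\[
  \|q\,e_s\|\le C\exp(-\eta^{-2}\sigma-\delta'|\tau|).
\]
The number of pairs $(k,m)$ with $\eta^{-2}\sigma+\delta'|\tau|\le R'$ is $O(R'^n)$. So the terms with $\sigma>\eta^2L$ or $\delta'|\tau|>L$ have total norm $O(L^ne^{-L})$.

There remain $O(L^n)$ terms with $s\notin Z$, $0<\sigma\le\eta^2L$ and $\delta'|\tau|\le L$. For these we claim that
\begin{equation}\label{eq:claim}
  G_Z(\zeta)\ge L-\delta'|\tau|\qquad\text{whenever }|\zeta-s|=\eta\sigma .
\end{equation}
Define $\xi$ by $b\xi^n=L-\delta'|\tau|+8\eta L$. Since $s\notin Z$, we have $\sigma>\xi$, and therefore $(1-\eta)\xi\le\re\zeta\le2\eta^2L$. The multiset $Z$ contains every exponent $z$ with $\re z\le\xi$ and $|\im(z-\zeta)|\le\eta L/2$, because such a $z$ has $|\im z|\le|\tau|+\eta L$. Apply \eqref{eq:collow} with $Y=\eta L/2$. Each column with $0<\sigma_m\le\xi$ contributes at least
\[
  (1-\eta)P\sigma_m-16\eta\sigma_m/\omega-C\log L\ \ge\ (1-4\eta)P\sigma_m-C\log L .
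\]
There are $O(L^{1-1/n})$ such columns. By \eqref{eq:sum},
\[
  G_Z(\zeta)\ge(1-4\eta)(L-\delta'|\tau|+8\eta L)-o(L)\ge L-\delta'|\tau|+\tfrac45\eta L-o(L),
\]
which proves \eqref{eq:claim}. Lemma~\ref{lem:dist}(i) now gives $\dist(q\,e_s,V_Z)\le Ce^{-L}$. Altogether,
\[
  \dist(u_{x_0}(T_0+\cdot),V_Z)=O(L^ne^{-L}).
\]

\emph{Construction of the model.} By \eqref{eq:count}, $Z$ has $O(L^{2-1/n})$ points. Their real parts are $O(L^{1/n})$, so Lemma~\ref{lem:trans} applies. The space it provides is invariant under conjugation. It consists of bounded functions, because the exponents on the imaginary axis are simple. Let $V$ be the space of its real members. Every $u_{x_0}$ is within $O(L^ne^{-L})$ of $V$, and
\[
  M:=\dim V\le(\kappa'+o(1))R^{2-1/n}.
\]

Choose times $t_1,\dots,t_M\ge0$ at which the determinant of a basis of $V$ has at least half its supremal modulus. By Cramer's rule, the Lagrange basis $\ell_1,\dots,\ell_M$ for these times satisfies $\|\ell_j\|\le2$. Set
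\[
  A_{ij}=\ell_j'(t_i),\qquad v_j=\ell_j(0),\qquad \alpha_j(x_0)=u_{x_0}(t_j).
\]
The matrix $A$ represents differentiation on $V$. Thus $(e^{At})_{ij}=\ell_j(t_i+t)$, and the output is the interpolant $\sum_j u_{x_0}(t_j)\ell_j(t)$. Its error is at most $(1+2M)\dist(u_{x_0},V)$.

To make the lifting polynomial we use the uniform Bernstein--Walsh--Siciak theorem \cite{Siciak,Plesniak}. For a compact $X_0\subset\R^n$ and a complex neighbourhood $\Omega$ of it, there are $C$ and $\rho<1$ such that every bounded holomorphic $F$ on $\Omega$ is within $C\rho^j\sup_\Omega|F|$, on $X_0$, of a polynomial of degree at most $j$. By Lemma~\ref{lem:exp}(ii), each $\alpha_j$ is within $e^{-L}$ of a real polynomial of degree $O(L)$.

The total error is $O(L^{n+2}e^{-L})$. Running the construction with $L+(n+3)\log L$ in place of $L$ makes it at most $\eps$. Taking $\delta'$ close to $\delta$, and then $\eta$ small, gives $M\le\kappa_1L^{2-1/n}$.
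\end{proof}

\subsection{Lower bounds}

In this subsection $\gamma$ is Diophantine and $X_0$ has nonempty interior. Consider a model of dimension $M$ and error at most $e^{-L}$. Let $V$ consist of the bounded functions of the form $v^Te^{At}z$, with $z\in\CC^M$. Then $\dim V\le M$, the space $V$ is invariant under forward translation, and $\dist(u_{x_0},V)\le e^{-L}$ for $x_0\in X_0$.

\begin{lemma}[Extraction of modes]\label{lem:extract}
Uniformly for $k\in\Z$ and $|m|\le L^{2/3}$,
\[
  |c_{k,m}|\,\dist(e_{s_{k,m}},V)\le e^{-L+o(L)} .
\]
\end{lemma}

\begin{proof}
The trajectory of an interior point of $X_0$ crosses $h(E)$ arbitrarily close to $\gamma(0)$. So there are $t_0\geq0$ and a small cube $Q\subset E$ with $h(Q)\subset\phi_{t_0}(X_0)$. Write $[u]$ for the class of $u$ in $C_b/V$, and put
\[
  F_m(\theta):=\sum_kc_{k,m}e^{ik\omega\theta}[e_{s_{k,m}}],\qquad \|F_m(\theta)\|\le C^{|m|+1}.
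\]
By translation invariance and Lemma~\ref{lem:exp}(iii), for $y\in Q$ and $\theta\ge0$,
\[
  \Bigl\|\sum_mF_m(\theta)\,e^{-\theta m\cdot\nu}y^m\Bigr\|\le e^{-L}.
\]
Let $J=\lceil L/\log L\rceil$ and $\theta\in[C_1\log L,\ C_1\log L+P]$. If $C_1$ is large, the terms with $|m|>J$ have total norm at most $e^{-L}$. The other terms form a polynomial in $y$ of degree at most $J$, bounded by $2e^{-L}$ on $Q$. Apply linear functionals, and Chebyshev's growth inequality in each real variable. This shows that its coefficients have norm at most $C^Je^{-L}$. Therefore
\[
  \|F_m(\theta)\|\le C^Je^{C|m|\log L}e^{-L}=e^{-L+o(L)} .
\]
Multiply $F_m(\theta)$ by $e^{-ik\omega\theta}$ and average over the period.
\end{proof}

\begin{lemma}[Many large coefficients]\label{lem:gap}
Suppose that there is a moving singularity. Then there is $\eta>0$ such that, for all large integers $K$ and all $m$ with $1\le|m|\le K^{2/3}$, the set
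\[
  I_m:=\{k\in\Z:\ |k|\le K,\ |c_{k,m}|\ge e^{-K}\}
\]
has more than $\eta K$ elements.
\end{lemma}

\begin{proof}
Fix $\delta'<\delta$ and let $\eta\le\min(1,\delta'\omega/4)$. The constants in this proof do not depend on $\eta$. Suppose that $j:=|I_m|\le\eta K$. Put
\[
  u_m(t):=\sum_kc_{k,m}e^{-s_{k,m}t},\qquad
  F:=\prod_{k\in I_m}\Bigl(\frac d{dt}+s_{k,m}\Bigr)u_m .
\]
Thus $u_m$ is the coefficient of $y^m$ in $g(\chi(t,y))$.

\emph{An upper bound for $F$.} The operator kills the terms with $k\in I_m$. It multiplies each other term by a number of modulus at most $(2\omega\max(K,|k|))^j$. For $|k|>K$ this is at most $(2\omega K)^je^{\eta|k|}$. Use $|c_{k,m}|<e^{-K}$ for the surviving terms with $|k|\le K$, and Lemma~\ref{lem:exp}(iii) for $|k|>K$. On the disc $\omega|t|\le\min(1,\delta'\omega)/4$ we obtain
\begin{equation}\label{eq:small}
  |F|\le C^{|m|+1}(CK)^je^{-cK}.
\end{equation}

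Cover the path to the singularity, followed by a small circle around $t_*$ traversed $q$ times, with a finite chain of discs. On this fixed chain, $g(\chi(t,y))$ is holomorphic and bounded for $y$ in a fixed polydisc. Cauchy's estimates give first $|u_m|\le C^{|m|+1}$, and then $|F|\le C^{|m|+1}(CK)^j$ on slightly smaller discs. By repeated use of the three circles theorem, \eqref{eq:small} also holds on the circle around $t_*$, with a smaller $c>0$.

\emph{A lower bound for $F$.} Differentiate \eqref{eq:moving} with respect to $y$ at $y=0$. It follows that $u_m$ is meromorphic in $(t-t_*)^{1/q}$ on a fixed disc, with its only pole at the centre. With $\beta=l/q$, its leading term is
\[
  \Psi(0,0)\,\frac{\beta(\beta+1)\cdots(\beta+|m|-1)}{m!}\,(\nabla T(0))^m\,(t-t_*)^{-\beta-|m|}.
\]
The coefficient has modulus at least $C^{-|m|-1}$, because no $\partial_iT(0)$ vanishes. In the leading term of $F$, this modulus is multiplied by $(\beta+|m|)\cdots(\beta+|m|+j-1)\ge j!$.

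By Cauchy's formula on the circle and \eqref{eq:small}, $j!\le C^{|m|+1}(CK)^je^{-cK}$. Hence
\[
  e^{cK}\le C^{|m|+1}\frac{(CK)^j}{j!}\le C^{|m|+1}(eC/\eta)^{\eta K}.
\]
This is false when $\eta$ is small and $K$ is large.
\end{proof}

\begin{lemma}[Coefficients at a unique nearest singularity]\label{lem:asym}
Assume the hypotheses of Theorem~\ref{thm:lower}(ii), and fix $\eta,C_0>0$. Uniformly for $\eta L\le|k|\le C_0L$ and $\log L\le m_j\le C_0\sqrt L$ $(1\le j\le n-1)$,
\[
  |c_{k,m}|\ge e^{-\delta\omega|k|-O(\log L)} .
\]
\end{lemma}

\begin{proof}
By conjugation symmetry we may take $k>0$. The function $c_k(y):=\sum_mc_{k,m}y^m$ is the $k$-th Fourier coefficient of $g(H(\theta,y))=g(\chi(\theta,e^{\theta\nu}y))$. Near $(t_*,0)$, the function $\theta-T(e^{\theta\nu}y)$ is a unit times $\theta-\theta_*(y)$, where $\theta_*$ is holomorphic and
\[
  \theta_*(0)=t_*,\qquad \partial_j\theta_*(0)=e^{t_*\nu_j}\partial_jT(0)\ne0 .
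\]
Put $z=e^{i\omega(\theta-\theta_*(y))}$. The cycle is holomorphic at all other points of the line $\im t=-\delta$, modulo $P$. So, for $y$ in a small polydisc, $g\circ H$ is holomorphic in $z$ on a fixed annulus around $|z|=1$, slit along $z\ge1$. Near $z=1$ it equals $(1-z)^{-l/q}\bigl(B(y)+O(|1-z|^{1/q})\bigr)$, with $B$ holomorphic and $B(0)\ne0$. The transfer theorem of singularity analysis \cite{FO} gives, uniformly in $y$,
\[
  c_k(y)=\frac{k^{l/q-1}}{\Gamma(l/q)}\,e^{-ik\omega\theta_*(y)}\bigl(B(y)+o(1)\bigr).
\]
Thus $|c_k(0)|=e^{-\delta\omega k+O(\log k)}$. On a fixed polydisc, $c_k(y)=c_k(0)e^{k\psi_k(y)}$, where $\psi_k(0)=0$ and $\psi_k\to-i\omega(\theta_*-t_*)$ uniformly. In particular, the numbers $\beta_j=\partial_j\psi_k(0)$ stay away from $0$.

Apply Cauchy's formula on the torus $y_j=m_je^{i\varphi_j}/(k\beta_j)$:
\[
  c_{k,m}=c_k(0)\,\frac{(k\beta)^m}{m!}\int e^{D(\varphi)}\prod_jd\mu_{m_j}(\varphi_j),
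  \qquad d\mu_r(\varphi)=\frac{r!}{r^r}\,e^{r(e^{i\varphi}-i\varphi)}\frac{d\varphi}{2\pi}.
\]
Here $D=k(\psi_k(y)-\beta\cdot y)$. Both $D$ and its gradient in $\varphi$ are $O(|m|^2/k)=O(1)$. Each $\mu_r$ has total mass $1$, and $|d\mu_r|\le C\sqrt r\,e^{-r(1-\cos\varphi)}d\varphi$. So the integral equals $e^{D(0)}+O((\log L)^{-1/2})$, which is bounded away from $0$. Finally $|(k\beta)^m|\ge m!$, since $k|\beta_j|\ge m_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds are given by Theorem~\ref{thm:upper}. For the lower bounds we apply Lemma~\ref{lem:dist}(ii) to sets $W$ of exponents with $|m|=O(L^{1/n})$ and $|k|=O(L)$. By \eqref{eq:dioph}, these exponents are distinct and at mutual distance at least $L^{-C}$. So each term of $U(w)$ is $O(\log L)$. A column has at most two points $z$ with $|\im(z-w)|<\omega$. By \eqref{eq:colup}, the column of index $m$ therefore contributes at most
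\begin{equation}\label{eq:onecol}
  P\sigma_m+C\log L
\end{equation}
to $U(w)$. There are $O(L^{1-1/n})$ columns.

(i) Take $K=\lfloor L/4\rfloor$ and
\[
  W=\{s_{k,m}:\ m\ne0,\ b\sigma_m^n\le L/2,\ k\in I_m\}.
\]
By Lemma~\ref{lem:gap}, $|W|\ge cL^{2-1/n}$. By \eqref{eq:onecol} and \eqref{eq:sum}, $U(w)\le L/2+o(L)$. By Lemma~\ref{lem:extract}, $\dist(e_w,V)\le e^{-3L/4+o(L)}$. The sum in Lemma~\ref{lem:dist}(ii) tends to $0$, so $M\ge|W|$.

(ii) Fix a small $\eta>0$ and take
\[
  W=\{s_{k,m}:\ b\sigma_m^n+\delta|\im s_{k,m}|\le(1-\eta)L,\ \ |k|\ge\eta L,\ \ \min_jm_j\ge\log L\}.
\]
By \eqref{eq:count}, $|W|\ge(\kappa-O(\eta)-o(1))L^{2-1/n}$. Let $w\in W$ and $Y=L^{3/4}$. By \eqref{eq:colup}, the points $w'$ with $|\im(w'-w)|\ge Y$ contribute $O(L^{1+1/n}/Y)=o(L)$ to $U(w)$. The other points lie in columns with $b\sigma_m^n\le(1-\eta)L-\delta|\im w|+\delta Y$. By \eqref{eq:onecol} and \eqref{eq:sum},
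\[
  U(w)\le(1-\eta)L-\delta|\im w|+o(L).
\]
For $w=s_{k,m}$ we have $\omega|k|=|\im w|+O(L^{1/n})$. Lemmas~\ref{lem:extract} and~\ref{lem:asym} then give
\[
  \dist(e_w,V)\le\exp\bigl(-L+\delta|\im w|+o(L)\bigr).
\]
Again the sum in Lemma~\ref{lem:dist}(ii) tends to $0$, so $M\ge|W|$. Let $\eta\to0$.
\end{proof}

\subsection{Generic systems}\label{sub:generic}

To $f=f_0+r(x)x\in\V_p$ associate the homogeneous field of degree $p$
\[
  \mathbf F(Z_0,Z')=\bigl(-r(Z'),\ Z_0^pf_0(Z'/Z_0)\bigr)\qquad\text{on }\CC\times\CC^n .
\]
If $dZ/dt'=\mathbf F(Z)$, then $x=Z'/Z_0$ solves $\dot x=f(x)$ in the time $dt=Z_0^{p-1}dt'$. The orbits of $\mathbf F$ define a foliation of complex projective space $\PP^n$, singular where $\mathbf F(Z)$ is parallel to $Z$.

Let $\Pi_a$ be the hyperplane $Z_0=a\cdot Z'$, so that $\Pi_0$ is the hyperplane at infinity. The substitution \eqref{eq:tilt} replaces $Z_0$ by $Z_0-a\cdot Z'$. Thus $f^a$ describes the same foliation, with $\Pi_a$ placed at infinity. Explicitly, writing $\mathbf F=(\mathbf F_0,\mathbf F')$,
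\[
  f^a(\tilde x)=\mathbf F'(Z)-\bigl(\mathbf F_0(Z)-a\cdot\mathbf F'(Z)\bigr)\tilde x,\qquad Z=(1+a\cdot\tilde x,\ \tilde x).
\]
So $f\mapsto f^a$ is a linear automorphism of $\V_p$, with inverse $f\mapsto f^{-a}$.

Let $\gamma$ be a nonresonant stable cycle, and let $\F\subset\PP^n$ be the leaf that contains it. Let $\gtop$ be the homogeneous part of $g$ of highest degree. Follow a path in $\F$ from $\gamma(0)$ to a point of $\Pi_0$. We call this point a \emph{good crossing} if the intersection is transverse, $\gtop(Z')\ne0$ there, and the time $T(y)$ at which $\chi(\cdot,y)$ meets $\Pi_0$ satisfies $\partial_jT(0)\ne0$ for all $j$.

A good crossing is a moving singularity. Indeed, $dt=Z_0^{p-1}dt'$ shows that $t-T(y)$ is the $p$-th power of a local coordinate along the leaves. In this coordinate $g(Z'/Z_0)$ has a pole of order $\deg g$. So \eqref{eq:moving} holds with $q=p$ and $l=\deg g$. Having a good crossing is an open condition on $f\in\V_p$, because the cycle, its Floquet eigenvectors and a transverse intersection all vary continuously with $f$.

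Let $\mathcal R$ be the universal cover of the connected surface $\F\setminus\Pi_0$, with time as a local coordinate. Put $\xi_j(t)=\partial_{y_j}\chi(t,0)$ and, for real $t$,
\begin{equation}\label{eq:vartheta}
  \vartheta_j(t,a):=(p-1)\int_t^\infty(1-a\cdot\gamma(t'))^{p-2}\;a\cdot\xi_j(t')\,dt' .
\end{equation}
The functions $\gamma$, $\xi_j$ and $\vartheta_j$ continue holomorphically to $t\in\mathcal R$. If $a\in\R^n$ and $a\cdot\gamma<1$ at real times, then \eqref{eq:tilt} turns $\gamma$ into a cycle $\gamma^a$ of $f^a$. It has the same return map, hence the same multipliers.

\begin{lemma}[Tilting the hyperplane at infinity]\label{lem:tilt}
For $t_1\in\mathcal R$ with $a\cdot\gamma(t_1)=1$, consider the numbers
\begin{equation}\label{eq:numbers}
  a\cdot\dot\gamma(t_1),\qquad \gtop(\gamma(t_1)),\qquad \vartheta_1(t_1,a),\ \dots,\ \vartheta_{n-1}(t_1,a).
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
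\item If $\gamma^a$ is defined and none of these numbers vanishes, then $t_1$ gives a good crossing for $\gamma^a$.
\item Suppose that $\gtop\circ\gamma\not\equiv0$. Then for almost every $a\in\R^n$, none of them vanishes at any such $t_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two numbers give transversality and the condition on $\gtop$. Put $\lambda(x)=(1-a\cdot x)^{p-1}$. Along $\chi(\cdot,y)$, choose the new time as
\[
  \tilde t(t,y)=\int_0^t\lambda(\gamma(t'))\,dt'-\int_t^\infty\bigl(\lambda(\chi(t',y))-\lambda(\gamma(t'))\bigr)dt' .
\]
Then $\tilde t(t+P,y)=\tilde t(t,e^{-P\nu}y)+\tilde P$, where $\tilde P$ is the period of $\gamma^a$. So the transformed solutions form the family \eqref{eq:chi} of $\gamma^a$. They reach infinity at the time $T(y)=\tilde t(t_1(y),y)$, where $a\cdot\chi(t_1(y),y)=1$. Since $p\ge2$, the derivative $\partial_t\tilde t=\lambda(\chi)$ vanishes there. Hence
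\[
  \partial_jT(0)=\partial_{y_j}\tilde t(t_1,0)=\vartheta_j(t_1,a).
\]

(ii) Put $D(t,a)=1-a\cdot\gamma(t)$, and let $\mathcal I\subset\mathcal R\times\CC^n$ be its zero set. This is a bundle of affine hyperplanes over $\{t:\gamma(t)\ne0\}$. It is therefore a connected complex manifold of dimension $n$. We claim that none of the functions \eqref{eq:numbers} vanishes identically on $\mathcal I$.

For $\gtop\circ\gamma$ this is the hypothesis. A nonzero linear form in $a$ cannot vanish on the hyperplane $a\cdot\gamma(t)=1$. This settles $a\cdot\dot\gamma$, and applies also to $a\cdot\xi_j$. Now suppose that $\vartheta_j$ vanishes on $\mathcal I$, to order $i\ge1$. Since $\partial_tD=-a\cdot\dot\gamma$, the function $\partial_t\vartheta_j$ vanishes on $\mathcal I$ to order exactly $i-1$. But
\[
  \partial_t\vartheta_j=-(p-1)D^{p-2}\,a\cdot\xi_j ,
\]
so $i=p-1$. As $\vartheta_j$ has degree at most $p-1$ in $a$, it follows that $\vartheta_j=S(t)D^{p-1}$. Setting $a=0$ gives $S=0$. This contradicts $\partial_t\vartheta_j\not\equiv0$, and proves the claim.

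The zeros of \eqref{eq:numbers} thus form an analytic subset of $\mathcal I$ of dimension less than $n$. Its projection to $\CC^n$ lies in a countable union of complex submanifolds of dimension less than $n$. Each of these meets $\R^n$ in a null set.
\end{proof}

\begin{lemma}[Existence of a crossing]\label{lem:cross}
There is an open set $\mathcal G\subset\V_p$ of full measure such that, for $f\in\mathcal G$, the leaf of every cycle meets $\Pi_0$.
\end{lemma}

\begin{proof}
Let $f_p$ be the part of $f_0$ of degree $p$, and let $\mathcal L$ be the Lie derivative along $f_p$. A solution of $\mathbf F$ that lies in $\{Z_0=0\}$ is a solution of $f_p$ on which $r,\mathcal Lr,\mathcal L^2r,\dots$ all vanish. Take first $r=x_1^p$ and $f_p=(x_2^p,\dots,x_n^p,0)$. A solution with $x_1\equiv0$ is then identically zero, so these polynomials have no common complex zero except $0$. By Hilbert's basis theorem, the same is true of the first $j$ of them, for some $j$.

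Let $\mathcal G$ be the set of $f$ for which these first $j$ homogeneous polynomials have no common complex zero except $0$. By elimination theory it is Zariski open, and it is nonempty. For $f\in\mathcal G$, no nonzero solution of $\mathbf F$ lies in $\{Z_0=0\}$.

The set $\F\cap\CC^n$ is unbounded, for otherwise $\gamma$ would be entire and bounded. Choose points $x^{(i)}\to\infty$ in it such that $(1,x^{(i)})/|x^{(i)}|$ converges, to $Z^*$ say. Along the solution of $\mathbf F$ through $Z^*$, the coordinate $Z_0$ has an isolated zero. By Hurwitz's theorem, $Z_0$ has a zero along the solution through $(1,x^{(i)})/|x^{(i)}|$ for large $i$. This solution projects into $\F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
A nonresonant stable cycle continues analytically and uniquely under perturbation of $f$. All such cycles therefore belong to countably many analytic families $(\gamma_f)_{f\in O}$, with $O\subset\V_p$ an open ball. Fix one family.

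The integral of $\gtop(\gamma_f)^2$ over a period is analytic in $f$. It is not identically zero, because translations of $\R^n$ preserve $\V_p$ and can move a point of the cycle off $\{\gtop=0\}$. Remove its zero set and the complement of $\mathcal G$ from $O$. This leaves an open set $O'$ of full measure in $O$. Let $\mathcal B\subset O'$ be the relatively closed set of fields whose cycle has no good crossing. We show that $\mathcal B$ is null.

Let $O''$ be an open ball with closure in $O'$. Choose $\rho>0$ such that $f^a\in O'$ and $\gamma_f^a=\gamma_{f^a}$, as orbits, whenever $f\in O''$ and $|a|<\rho$. Fix $f\in O''$. By Lemma~\ref{lem:cross} applied to $f^a$, the leaf $\F$ of $\gamma_f$ meets $\Pi_a$. The set $\F\cap\Pi_0$ is countable, and almost every $\Pi_a$ avoids it. So for almost every $|a|<\rho$ there is $t_1\in\mathcal R$ with $a\cdot\gamma_f(t_1)=1$. By Lemma~\ref{lem:tilt}, $f^a\notin\mathcal B$ for almost every $|a|<\rho$.

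By Fubini's theorem, there are arbitrarily small $a$ for which $\{f\in O'':f^a\in\mathcal B\}$ is null. Since $f\mapsto f^a$ is a linear automorphism that tends to the identity as $a\to0$, the set $\mathcal B\cap O''$ is null. Hence $\mathcal B$ is null. The last assertions follow from Theorem~\ref{thm:lower}(i).
\end{proof}

\subsection{The two examples}

\begin{proof}[Proof of Theorem~\ref{thm:vdp}]
By Theorem~\ref{thm:lower}(i), it suffices to find a moving singularity. With $w=1/x_1$, system \eqref{eq:vdp} becomes
\[
  \frac{dt}{dw}=\frac{3w}{1-3w^2+3w^3x_2},\qquad
  \frac{dx_2}{dw}=\frac{3}{1-3w^2+3w^3x_2}.
\]
So it defines a foliation of $\PP^1\times\CC$ that is singular only at the origin and transverse to the line $x_1=\infty$. Time is locally holomorphic on the leaves. Let $\F$ be the leaf of the cycle. Wherever $\F$ meets $x_1=\infty$, formula \eqref{eq:moving} holds with $l=1$ and $q=2$. We need one such point with $T'(0)\ne0$.

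\emph{Step 1: the ratio $-x_1^3/(3x_2)$ stays away from $1$ along some sequence in $\F$ with $x_2\to\infty$.}
Suppose not, and write $x_2=-\lambda^3/3$. Given a small $\eta>0$, there is $R$ such that $x_1/\lambda$ is within $\eta$ of a cube root of unity at all points of $\F$ with $|\lambda|>R$. Along the leaf,
\[
  \frac{dx_1}{d\lambda}=-\lambda^2\Bigl(1-\frac{x_1^2}3+\frac{\lambda^3}{3x_1}\Bigr).
\]
A solution that starts on $\F$ with $|x_1/\lambda-1|\le\eta$ keeps this bound, and so continues along every path in $|\lambda|>R$. The difference $D$ of two such solutions satisfies
\[
  dD/d\lambda=\lambda^3(1+O(\eta))D,\qquad |D|\le2\eta|\lambda| .
\]
Continuing to the positive real axis and then to $+\infty$ forces $D=0$. Hence $\F$ has at most three points above each large $x_2$.

Let $\F'$ be the set of regular points that are accumulation points of $\F$ along a transversal. It is a union of leaves, closed in the complement of the origin. By the previous paragraph, $x_2$ is bounded on $\F'$, so $\F'\cup\{0\}$ is compact. The function $x_2$ is nonconstant on every leaf. If $\F'$ were nonempty, $|x_2|$ would attain a positive maximum on it, against the maximum principle. So $\F'$ is empty.

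It follows that $\F$ is a closed analytic curve in the complement of $(0,0)$ and $(\infty,\infty)$ in $\PP^1\times\PP^1$. By the theorems of Remmert--Stein and Chow, its closure is algebraic. But Odani \cite{Odani} proved that the limit cycle of the Van der Pol equation lies on no algebraic curve. This proves Step 1.

\emph{Step 2: two singularities at a varying distance.}
Put $x_1=\lambda\xi$ and $x_2=-\lambda^3z/3$, where $\lambda$ is now a parameter. Step 1 gives a sequence $\lambda\to\infty$ and points of $\F$ with $z=1$ and $\xi\to\xi_\infty\in\PP^1$, where $\xi_\infty^3\ne1$. In these coordinates,
\[
  dt=\frac{3\lambda^{-2}\,d\xi}{z-\xi^3+3\lambda^{-2}\xi},\qquad
  dz=\frac{-9\lambda^{-4}\,\xi\,d\xi}{z-\xi^3+3\lambda^{-2}\xi}.
\]
Both right-hand sides are regular at $\xi=\infty$. In the $\xi$-sphere with the cube roots of unity removed, fix a path from $\xi_\infty$ to $\infty$. Fix also a simple loop at $\infty$ that separates $1$ from the other two roots. For large $\lambda$ both lift to the leaves with $z$ near $1$, and $z$ changes by $o(1)$ along the lifts. So $\F$ meets $x_1=\infty$ at the end of the path, and again at the end of the loop.

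Let $T_1(y)$ and $T_2(y)$ be the two crossing times of $\chi(\cdot,y)$, and let $z_1(y)$ be the value of $z$ at the first crossing. The map $z_1$ is a holonomy between transversals, so $z_1'(0)\ne0$. Also $z_1(0)\to1$. We have $T_2-T_1=3\lambda^{-2}S_\lambda(z_1(y))$, where, uniformly for $z$ near $1$,
\[
  S_\lambda(z)\longrightarrow\oint\frac{d\xi}{z-\xi^3}=\pm\frac{2\pi i}{3}\,z^{-2/3}.
\]
The limit has nonzero derivative. So for large $\lambda$ we have $T_2'(0)\ne T_1'(0)$, and one of the two is nonzero. A small deformation makes the path to that crossing avoid $x_1=\infty$ before its endpoint, without changing the crossing time. The crossing is then a moving singularity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sl}]
The field \eqref{eq:sl} has the cycle $\gamma(t)=(\cos t,\sin t,0,\dots,0)$. Its Floquet solutions are $\xi_1=e^{-\nu_1t}\gamma(t)$ and, for $j\ge2$, the $(j+1)$-th coordinate vector times $e^{-\nu_jt}$. On the cycle, the new time is given by Kepler's equation
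\[
  \tilde t=t-a_1\sin t .
\]
So $\gamma^a$ has period $2\pi$ and the same $\nu_j$.

Let $\cosh\tau_0=1/a_1$ with $\tau_0>0$, and put $\delta_0=\tau_0-a_1\sinh\tau_0$. On the strip $|\im t|\le\tau_0$, the derivative $1-a_1\cos t$ has positive real part, except for simple zeros at $\pm i\tau_0+2\pi\Z$. Hence $t\mapsto\tilde t$ is injective on the strip. On its boundary $|\im\tilde t|\ge\delta_0$, with equality only at those zeros. Thus $\gamma^a$ is holomorphic on $|\im\tilde t|\le\delta_0$, except at the points $\pm i\delta_0+2\pi\Z$, where it blows up. So $\delta=\delta_0$, and there is one singular point modulo $2\pi$ on the lower boundary line.

At $t_1=-i\tau_0$ we have $a\cdot\dot\gamma=-a_1\sin t_1\ne0$ and $\gtop(\gamma)=1/a_1$. By \eqref{eq:vartheta},
\[
  \vartheta_1=\frac{a_1e^{-\nu_1t_1}(\nu_1\cosh\tau_0+i\sinh\tau_0)}{1+\nu_1^2},\qquad
  \vartheta_j=\frac{a_{j+1}e^{-\nu_jt_1}}{\nu_j}\quad(j\ge2).
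\]
None of these vanishes. Lemma~\ref{lem:tilt}(i) and Theorem~\ref{thm:lower}(ii) complete the proof.
\end{proof}

\section{Conclusion and Further Work}\label{sec:concl}

On compact subsets of the basin of a hyperbolic stable limit cycle, a polynomial observable has linear models of dimension $O(\log^{2-1/n}(1/\eps))$ that are accurate for all time. For Diophantine cycles with a moving singularity, and initial sets with nonempty interior, no choice of lifting improves this order.

Three questions remain. The first is whether Theorem~\ref{thm:generic} holds for almost every field of ordinary degree $p$. For such fields the hyperplane at infinity is invariant, and the singularities need not be algebraic. The second is the exact constant for Van der Pol. Its symmetry $x\mapsto-x$ repeats each singularity after half a period, so Theorem~\ref{thm:lower}(ii) does not apply. The third is computational. Theorem~\ref{thm:upper} is asymptotic, and its use in a reachability tool would need explicit constants and a validated computation of the lifting.

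\end{document}
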